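# APPROXIMATE COUPLING BEFORE WASSERSTEIN CONVERGENCE: A FREEZING TRANSITION FOR THE GIBBS SAMPLER IN IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs (2004) bounded the Wasserstein convergence time of the random scan Gibbs sampler for a grey-scale image, and used the same bound for the time at which two extreme coupled chains come within $\epsilon$. We determine how far each use can be improved. For a periodic nearest-neighbour lattice of $N$ pixels, a constant observed image, fixed smoothing and noise parameters $\gamma,\sigma$, and $\epsilon=N^{-a}$, we find both times to leading order. They agree up to a critical precision $a_c>0$. Beyond it the chains couple sooner, by a constant factor. In the plane $a_c$ is finite for all $\gamma$ and $\sigma$. In three or more dimensions it is finite when $\gamma\sigma$ is small, but infinite when $\gamma\sigma$ is fixed above an explicit constant, the observed grey level lies in $(0,1)$, and $\sigma$ is small enough. For arbitrary data on large planar lattices, the coefficient of $\ln(1/\epsilon)$ in Gibbs's bound can be lowered for the coupling time. For the Wasserstein time, no smaller coefficient depending only on $\gamma\sigma$ is valid.

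*Key words and phrases.* Bayesian image restoration; Coupling from the past; Directed polymer; Gibbs sampler; Lyapunov exponent; Wasserstein metric.

## 1. Introduction

A user of a monotone Markov chain on a continuous state space has two ways to decide that it has run long enough. One is to wait until its distribution is within $\epsilon$ of the target in the Wasserstein metric. The other is to drive the maximal and minimal states by the same random numbers until they are within $\epsilon$ of each other. The second time can be observed, and it governs the cost of the approximate coupling from the past algorithm of Møller (1999). Gibbs (2004) gave one bound for both times in a model for restoring a grey-scale image. Her simulated coupling times were close to the bound, although the simulated distances were skewed to the right.

In this paper we find the asymptotics of both times for a constant observed image on a periodic lattice. When $\epsilon=N^{-a}$ they are
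$$\frac{1+a}{\kappa(1)}\,N\ln N\qquad\text{and}\qquad \inf_{0<p\le1}\frac{1+ap}{\kappa(p)}\,N\ln N$$
respectively, where $\kappa(p)$ is the decay rate of the $p$th moment of the difference at one pixel. The infimum is at $p=1$ precisely when $a\le a_c$. For larger $a$, the expected distance is carried by regions of slow progress that are too rare to occur in the image.

Whether $a_c$ is finite depends on the dimension. Our main result is that in the plane it is finite however the parameters are chosen. In three or more dimensions both cases occur.

Later work on this model concerns convergence in distribution. Jovanovski (2014) gave a total variation bound, and Gerencsér and Ottolini (2020) found the dependence on strong smoothing for the prior on a fixed network. Ascolani, Lavenant and Zanella (2024) proved entropy contraction for Gibbs samplers with strongly log-concave targets. For a fixed iterated random function, it is familiar that typical contraction can be faster than mean contraction (see Diaconis and Freedman 1999). The question here is whether the gap survives as $N\to\infty$, and at what precision it appears.

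Our approach treats the difference between the chains as a directed polymer. Without the truncation to $[0,1]$ it would be a smoothing process of the kind studied by Holley and Liggett (1981) and Nagahata and Yoshida (2010), and Section 5 perturbs their second moment method. The freezing formula has the form found by Derrida (1981) for the random energy model; see also Ben Arous, Molchanov and Ramírez (2005). In the plane we use the fractional moments and quadratic test of Lacoin (2010) and Berger and Lacoin (2017), which Bertin (2015) adapted to continuous time. Those arguments assume an independent environment. Our weights are functions of the Markov chain itself, and their mean decay rate is not explicit. We replace independence by a transfer operator in the manner of Le Page (1982), together with an exact identity for the effect of an extra update.

Section 2 finds the Wasserstein time and Section 3 the coupling time. Sections 4 and 5 treat the plane and higher dimensions. Section 6 draws the consequences for perfect simulation.

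## 2. Convergence in the Wasserstein Metric

### 2.1. The Model and Algorithm

The pixels form the torus $(\mathbf Z/L\mathbf Z)^d$, with $N=L^d$ and $2d$ neighbours each. For $0<\gamma,\sigma<\infty$ and observations $y_j$, the posterior density on $[0,1]^N$ is
$$\pi(x)\propto\exp\Big\{-\frac1{2\sigma^2}\sum_j(x_j-y_j)^2-\frac{\gamma^2}2\sum_{\langle j,l\rangle}(x_j-x_l)^2\Big\}.$$
Put
$$\alpha=\frac{2d\gamma^2\sigma^2}{1+2d\gamma^2\sigma^2},\qquad\beta^2=(1-\alpha)\sigma^2.$$
If the neighbours of pixel $j$ have average $z$, its full conditional is $N(m,\beta^2)$ restricted to $[0,1]$, where $m=\alpha z+(1-\alpha)y_j$. Let $q(z,\omega)$ be its $\omega$-quantile. An iteration chooses a pixel and $\omega\in(0,1)$ uniformly, and gives the pixel the value $q(z,\omega)$. Using the same choices for all initial states gives the monotone coupling of Gibbs (2004).

Let $D$ be the difference between the chains started from all ones and all zeros. We measure distance by $\|\cdot\|_1$, which is Gibbs's metric divided by $2d$. For $0<\epsilon\le1$ define:

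- $T^W_\epsilon$, the first iteration at which the Wasserstein distance to $\pi$ is at most $\epsilon$ from every initial state;
- $T^C_\epsilon$, the first iteration at which $\|D\|_1\le\epsilon$.

Gibbs showed that each iteration contracts $\|D\|_1$ in conditional mean by the factor $1-(1-\alpha)/N$. Thus $\|D\|_1$ is a supermartingale, and
$$T^W_\epsilon,\ \mathbf ET^C_\epsilon\ \le\ \frac N{1-\alpha}\{\ln(N/\epsilon)+2\}.\tag{2.1}$$

**Unless stated otherwise, all $y_j$ equal one real number $y$.** Constants $c,C$ may depend on $d,\gamma,\sigma,y$. We write $|\cdot|$ for the maximum norm on $\mathbf Z^d$ or $\mathbf C^d$, and $i=\sqrt{-1}$.

The slope $w=\partial q/\partial z$ has the following properties.

**Lemma 2.1.**

(a) *For any observed image, $0<w\le\alpha$.*

(b) *$|\partial_z\ln w|\le C$, uniformly in $z$ and $\omega$.*

(c) *If $0<y<1$ and $\sigma\to0$ with $\alpha$ fixed, then $e_\sigma:=\mathbf E\sup_z(|w-\alpha|+|\partial_zw|)\to0$.*

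*Proof:* Let $f_m$ and $\mu_m$ be the density and mean of the full conditional, and $\varphi$ the standard normal density. Differentiating $\int_0^qf_m=\omega$ in $m$ gives
$$\frac w\alpha=g(m,q),\qquad g(m,v)=\frac1{\beta^2f_m(v)}\int_0^v(\mu_m-v')f_m(v')\,dv'.$$
Writing the same equation with the normal distribution function gives
$$1-\frac w\alpha=\frac{(1-\omega)\varphi(m/\beta)+\omega\varphi((1-m)/\beta)}{\varphi((q-m)/\beta)}.\tag{2.2}$$
The function $g$ is $v(1-v)$ times a smooth positive function on $\mathbf R\times[0,1]$. With (2.2) this proves (a). Also $\frac d{dm}\ln g(m,q)=\partial_m\ln g+\partial_vg$ is bounded for bounded $m$, which proves (b).

In (c), $m$ stays in a fixed compact subset of $(0,1)$. By Mills' ratio, the denominator in (2.2) is at least $c\,\omega(1-\omega)$. Hence
$$\alpha-w\le\min\{1,\ Ce^{-c/\beta^2}/(\omega(1-\omega))\},$$
with $c,C$ independent of $\sigma$. Logarithmic differentiation of (2.2) gives $|\partial_zw|\le2\beta^{-2}(\alpha-w)$. Now integrate over $\omega$. □

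We work in continuous time, updating each pixel at rate one. Call a sequence of updates at increasing times, each at a neighbour of the one before, a *trail*. The expected number of trails of $n$ updates in $[0,t]$ that visit a given pixel is at most $n(2dt)^n/n!$. This is at most $e^{-10n}$ when $n\ge C_0t$, for some $C_0\ge1$.

Information travels only along trails. So the process is also defined on $\mathbf Z^d$, and over a fixed time its ranges of influence have all exponential moments. In particular, the fixed-time expectations used below converge, as $L\to\infty$, to their values on $\mathbf Z^d$, uniformly in the initial state. We refer to these facts as *locality*.

Let $X^x(t)$ be the chain started from $x$, and put $J^x_t(l,j)=\partial X^x_l(t)/\partial x_j$. An update at $l$ replaces row $l$ of $J$ by $w$ times the average of the neighbouring rows. Therefore $J^x_t(l,j)$ is a sum over *paths* from $(j,0)$ to $(l,t)$. Traced backwards, a path jumps to a neighbour whenever it meets an update, and collects a factor $w/2d$.

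Let $J^*_t$ be the same sum with every $w$ replaced by $\alpha$, and let $D^*_l(t)=\sum_jJ^*_t(l,j)$. For any observed image, $J^x\le J^*$ and $D\le D^*\le1$. Applying Jensen's inequality, or subadditivity of the $p$th power, at each update gives
$$\mathbf ED_l^*(t)^r\le e^{-(1-\alpha^r)t}\quad(r\ge1),\qquad \mathbf ED_l^*(t)^p\le e^{-(1-(2d)^{1-p}\alpha^p)t}\quad(0<p\le1).\tag{2.3}$$

### 2.2. The Convergence Result

On $\mathbf Z^d$ let $Z^x_t=\sum_lJ^x_t(l,0)$. The quantity $\sup_x\mathbf EZ^x_t$ is submultiplicative, so it has an exponential decay rate $\lambda$. Replacing $w$ by $\alpha$ or by $\inf_zw$ shows that
$$1-\alpha\le\lambda\le1-\mathbf E\inf_zw<1.\tag{2.4}$$

**Theorem 2.2.** *As $N\to\infty$, uniformly in $0<\epsilon\le1$,*
$$T^W_\epsilon\sim\lambda^{-1}N\ln(N/\epsilon).$$
*If $0<y<1$ and $\sigma\to0$ with $\gamma\sigma$ fixed, then $\lambda\to1-\alpha$. Thus, for $T_\epsilon^W$, the coefficient in (2.1) is the best one that depends only on $d$ and $\gamma\sigma$.*

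The proof uses a lemma that will also be needed in the plane. Let $\Omega=[0,1]^{\mathbf Z^d}$ and $(\tau_lx)_j=x_{l+j}$. For $\xi\in\mathbf C^d$, the chain rule shows that
$$\mathcal T^\xi_tF(x)=\mathbf E\sum_lJ^x_t(l,0)\,e^{\xi\cdot l}F(\tau_lX^x(t))$$
defines a semigroup. The space $\Omega$ is compact in the metric $\rho(x,x')=\sum_je^{-\eta|j|}|x_j-x_j'|$. For $b\in\{\frac12,1\}$ let $[F]_b$ be the $b$-Hölder constant of $F$ in this metric, and put $\|F\|_{(b)}=\|F\|_\infty+[F]_b$.

**Lemma 2.3.** *There are $\eta,\xi_0>0$ with the following properties.*

(a) *For $|\xi|\le\xi_0$ there are a number $\psi(\xi)$ and a function $h_\xi$, analytic in $\xi$ in the norm $\|\cdot\|_{(1)}$, such that*
$$\mathcal T_t^\xi h_\xi=e^{(\psi(\xi)-\lambda)t}h_\xi.$$
*For real $\xi$ we have $c\le h_\xi\le C$. Also $\psi(\xi)=O(|\xi|^2)$, and $\psi$ is real for real or purely imaginary $\xi$.*

(b) *$\|\mathcal T^{ik}_tF\|_{(b)}\le Ce^{-\lambda t}\|F\|_{(b)}$ for all $k\in\mathbf R^d$, $t\ge0$ and $b\in\{\frac12,1\}$.*

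We write $h=h_0$.

*Proof of Lemma 2.3:* The difference $|\mathcal T_t^{ik}F(x)-\mathcal T_t^{ik}F(x')|$ is at most
$$\|F\|_\infty\,\mathbf E\sum_l|J^x_t-J^{x'}_t|(l,0)+[F]_b\,\mathbf E\sum_lJ^x_t(l,0)\,\rho\big(\tau_lX^x(t),\tau_lX^{x'}(t)\big)^b.\tag{2.5}$$
In the first expectation, change the factors along each path one at a time. The two values of $z$ at an update differ by at most $e^{\eta R}\rho(x,x')$, where $R$ is a range of influence determined by the update times. By locality, the first expectation is at most $C_t\,\mathbf E\sup_z|\partial_zw|\,\rho(x,x')$ for $\eta\le1$.

For $b=1$, the bound $J\le J^*$ and the triangle inequality show that the second expectation is at most $\rho(x,x')$ times
$$\sup_{x,j}\mathbf E\Big[\sum_lJ^x_t(l,0)e^{\eta|l|}\ \sum_uJ^*_t(u,j)e^{\eta|u-j|}\Big].$$
As $\eta\to0$ this tends to $\sup_{x,j}\mathbf E[Z^x_tZ_j^*]$, where $Z^*_j=\sum_uJ^*_t(u,j)$.

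By (2.4) we can choose $r\ge2$ with $1-\alpha^r>\lambda$. Locality and (2.3) give $\mathbf E(Z_j^*)^r\le e^{-(1-\alpha^r)t+o(t)}$. Split according to whether $Z_j^*\le e^{-\delta t}$, and use $Z^x_t\le Z_0^*$ and Hölder's inequality. This gives
$$\mathbf E[Z^x_tZ_j^*]\le e^{-\delta t}\mathbf EZ^x_t+e^{r\delta t}\mathbf E(Z^*_0)^r .$$
For small $\delta$ the right side decays at a rate strictly greater than $\lambda$. The Cauchy–Schwarz inequality gives the same conclusion for $b=\frac12$. Choosing first $t_0$ large and then $\eta$ small, we obtain
$$[\mathcal T^{ik}_{t_0}F]_b\le\tfrac12e^{-\lambda t_0}[F]_b+C\|F\|_\infty.\tag{2.6}$$

Let $\mathcal T=e^{\lambda t_0}\mathcal T^0_{t_0}$ act on Lipschitz functions. Its spectral radius is one, by (2.6) and the definition of $\lambda$. We use the theorem of Hennion (1993): if the unit ball is relatively compact in $\|\cdot\|_\infty$ and $\|\mathcal T^nF\|\le Cr_0^n\|F\|+C_n\|F\|_\infty$, then the spectrum outside the disc of radius $r_0$ consists of isolated eigenvalues of finite multiplicity. Here it applies with $r_0=\frac12$.

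An eigenfunction $F$ whose eigenvalue has modulus one satisfies $|F|\le\mathcal T|F|$. So the resolvent is unbounded as its argument decreases to $1$, and $1$ is a pole. The leading Laurent coefficient is a limit of positive operators, and it supplies a nonzero $h\ge0$ with $\mathcal Th=h$.

The kernel of $\mathcal T$ charges every nonempty open set from every $x$. Indeed, with positive probability a neighbour $l$ of $0$ is updated, and then each other pixel of a large window is updated once, with all new values in prescribed intervals and no further updates in the window. On this event $J^x_{t_0}(l,0)>0$. It follows that $h>0$, and that $F\mapsto\mathcal T(hF)/h$ is a Markov operator with full support. Evaluating at a maximum of $|F|$ shows that its eigenfunctions with eigenvalue of modulus one are constant. There is no Jordan block at $1$, since its powers are bounded in the supremum norm. Thus $1$ is a simple isolated eigenvalue.

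By locality, the estimates used for (2.5) also show that $\xi\mapsto\mathcal T_t^\xi$ is analytic in operator norm. A simple isolated eigenvalue and its eigenfunction vary analytically (Kato 1966, Chapter VII). This gives $h_\xi$, which is positive for small real $\xi$. By commutativity and simplicity, $h_\xi$ is an eigenfunction of the whole semigroup, which defines $\psi$. Reflection of the lattice makes $\psi$ even, and conjugation gives $\psi(\bar\xi)=\overline{\psi(\xi)}$. This proves (a).

Finally $c\le h\le C$ gives $\|\mathcal T^{ik}_tF\|_\infty\le Ce^{-\lambda t}\|F\|_\infty$, and iterating (2.6) proves (b). □

*Proof of Theorem 2.2:* By the lemma, $c\le e^{\lambda\ell}\mathbf EZ^x_\ell\le C$ for all $x$ and $\ell$. For fixed $\ell$, the same holds on all large tori with $c/2$ and $2C$. Iterate these bounds, and integrate $J^x_t$ along the segment between the two extreme states. Since $\ell$ is arbitrary,
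$$\mathbf E\|D(t)\|_1=Ne^{-(\lambda+o(1))t}\qquad(N,t\to\infty).$$

The number of iterations by time $t$ is within $\delta Nt$ of $Nt$, except with probability $2e^{-c\delta^2Nt}$. As $\mathbf E\|D\|_1$ is nonincreasing, the same asymptotics hold after $\lfloor Nt\rfloor$ iterations.

The largest Wasserstein distance to $\pi$ is at most $\mathbf E\|D\|_1$ by monotonicity. It is at least half of this, by the test function $\sum_jx_j$. This proves the first assertion. The second follows from (2.4) and Lemma 2.1(c). □

## 3. The Time to Approximate Coupling

The coupling time depends on the fractional moments of the difference as well as on its mean.

**Theorem 3.1.** *On $\mathbf Z^d$ the limit*
$$\kappa(p)=-\lim_{t\to\infty}t^{-1}\ln\mathbf ED_0(t)^p$$
*exists for $0<p\le1$, and $\kappa(1)=\lambda$. If $\epsilon=N^{-a+o(1)}$ with $0\le a<\infty$, then*
$$\frac{T^C_\epsilon}{N\ln N}\longrightarrow\Theta(a):=\inf_{0<p\le1}\frac{1+ap}{\kappa(p)}$$
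*in probability and in mean.*

*There is $a_c\in(0,\infty]$ such that the limit of $T^C_\epsilon/T^W_\epsilon$ equals one for $a\le a_c$ and is less than one for $a>a_c$. Moreover, $a_c<\infty$ if and only if $\kappa(p)>p\lambda$ for some $p<1$.*

We first enclose the difference between products of independent matrices. At each update, the values of $z$ in the two extreme chains bound an interval. Define $\overline J_t$ and $\underline J_t$ by using, in the path sum, the supremum and the infimum of $w$ over that interval. Let a prime denote a matrix built from the updates after time $s$, with the extreme chains restarted at $s$. Restarting widens the intervals. With the mean value theorem this gives, entry by entry,
$$\underline J'_tD(s)\le D(s+t)\le\overline J'_tD(s),\qquad\overline J_{s+t}\le\overline J'_t\,\overline J_s,\qquad \underline J_t\le J^x_t\le\overline J_t\le J_t^*.\tag{3.1}$$

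**Lemma 3.2.** *For $0<p\le1$, the quantities*
$$m_t(p)=\mathbf E\sum_l\overline J_t(l,0)^p\qquad\text{and}\qquad\max_l\mathbf E\,\underline J_t(l,0)^p$$
*have a common exponential decay rate $\kappa(p)$.*

*Proof of Lemma 3.2:* By (3.1), $m_t=m_t(p)$ is submultiplicative. Let $\kappa$ be its rate. Since $J^x_t\le\overline J_t\le1$, we have $\kappa\le\lambda$. Choose $r$ with $1-\alpha^r>\lambda$, fix $\delta\in(0,1)$, and put $s=\delta t$. Consider two events:

- $E_1$: every trail in $[0,t]$ that meets $\{|l|\le3C_0t\}$ has at most $C_0t$ updates;
- $E_2$: every path from pixel $0$ meets at most $C_0s$ updates by time $s$, and $D_l(s)\le\delta$ for all $|l|\le3C_0t$.

By locality, $E_1^c$ contributes at most $e^{-5t+o(t)}$ to $m_t$. The event $E_2$ is determined by time $s$. By locality, (2.3) and (3.1), its complement contributes at most $e^{-(1-\alpha^r)s+o(t)}m_{t-s}$. Both contributions are $o(m_t)$.

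On $E_1\cap E_2$, the intervals met after time $s$ by a path from $0$ have length at most $\delta$. Lemma 2.1(b) then gives $\overline J_t(l,0)\le e^{C\delta t}\underline J_t(l,0)$, and both sides vanish for $|l|>C_0t$. Hence
$$\max_l\mathbf E\,\underline J_t(l,0)^p\ge e^{-C\delta t-o(t)}m_t .$$
Let $\delta\to0$. The inequality in the other direction is immediate. □

The next lemma is the usual lower bound for a random energy model.

**Lemma 3.3.** *Let $Y$ take values in $\{0\}\cup[c,1]$, and put $g(p)=-\ln\mathbf E[Y^p;Y>0]$. Suppose that $g(p)<b_0+b_1p$ on $[0,1]$. Form $e^{b_0n+o(n)}$ independent products, each of $n$ independent copies of $Y$. For some $\delta>0$, their sum exceeds $e^{-(b_1-\delta)n}$ with probability tending to one.*

*Proof of Lemma 3.3:* Let $p$ maximize $g(p)-b_1p$ on $[0,1]$, and put $I=g(p)-pg'(p)$. At the maximum, $p(g'(p)-b_1)\ge0\ge(1-p)(g'(p)-b_1)$. Therefore
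$$I<b_0,\qquad I+g'(p)<b_0+b_1.$$
Apply the law of large numbers under the distribution tilted by $Y^p\mathbf 1_{\{Y>0\}}$. It shows that a product exceeds $e^{-g'(p)n-o(n)}$ with probability at least $e^{-In-o(n)}$. The number of such products is binomial, with mean at least $e^{(b_0-I)n-o(n)}\to\infty$. With high probability their sum is thus at least $e^{(b_0-I-g'(p))n-o(n)}$. □

*Proof of Theorem 3.1:* By (3.1) and translation invariance, $\mathbf ED_0(t)^p$ lies between the two quantities of Lemma 3.2. So does $\mathbf EZ_t^x$ when $p=1$. This proves the first assertion.

Let $t_\epsilon$ be the coupling time in continuous time. Wald's identity gives $\mathbf E(T^C_\epsilon-Nt_\epsilon)^2=N\mathbf Et_\epsilon$, so it suffices to study $t_\epsilon/\ln N$.

For the upper bound fix $p$ and $\ell$. By (3.1) and locality,
$$\Pr(\|D(n\ell)\|_1>\epsilon)\le\epsilon^{-p}N\{m_\ell(p)+o(1)\}^n,$$
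where the $o(1)$ does not depend on $n$. Sum the smaller of this bound and one over $n$. Letting $\ell\to\infty$ and optimizing $p$ gives $\limsup\mathbf Et_\epsilon/\ln N\le\Theta(a)$.

For the lower bound fix $0<\theta<\Theta(a)$, and let $Y=\max_l\underline J_\ell(l,0)$. We have $\kappa(p)\le(1+ap)/\Theta(a)$ for all $p$. Apply Lemma 3.2 on a fine finite grid of values of $p$, and use the monotonicity of $g$ between grid points. For large $\ell$ this gives
$$g(p)<\ell(1+ap)/\theta\qquad(0\le p\le1).$$
By locality we may set $Y$ to zero on an event of small probability, preserving this inequality. We do so in such a way that $Y$ is bounded away from zero when it is positive, and that $Y$ and the maximizing pixel depend only on the updates in a fixed finite box.

Let $n=\lceil\theta\ln N/\ell\rceil$. Start from a pixel, and in each time interval of length $\ell$ move to the maximizing pixel, staying put if $Y=0$. By (3.1), the value of $D(n\ell)$ at the endpoint is at least a product of $n$ independent copies of $Y$. Starting pixels that are a large multiple of $n$ apart give independent products and distinct endpoints. There are $N^{1-o(1)}$ of them.

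Lemma 3.3, with $b_0=\ell/\theta$ and $b_1=a\ell/\theta$, now gives $\|D(n\ell)\|_1\ge N^{-a+\delta'}$ with high probability, for some $\delta'>0$. As $\|D\|_1$ is a supermartingale, the probability that this happens and $t_\epsilon\le n\ell$ is at most $\epsilon N^{a-\delta'}\to0$. Together with the upper bound, this proves convergence in probability and in mean.

It remains to identify $a_c$. The function $\kappa$ is concave, and $\kappa(p)\ge p\lambda$ by Jensen's inequality. Put
$$\mu=\kappa'(1-)=\inf_{p<1}\frac{\lambda-\kappa(p)}{1-p}\le\lambda .$$
Then $\Theta(a)=(1+a)/\lambda$ exactly when $\mu\ge\lambda a/(1+a)$. So $a_c=\mu/(\lambda-\mu)$, which is finite exactly when $\kappa(p)>p\lambda$ for some $p$. Finally, Hölder's inequality between the exponents $p<1<r$, together with (2.3), gives
$$\mu\ge\frac{1-\alpha^r-\lambda}{r-1}.\tag{3.2}$$
This is positive for large $r$, so $a_c>0$. □

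## 4. Results for Planar Images

In the plane the transition always occurs.

**Theorem 4.1.** *Let $d=2$ and $0<\gamma,\sigma<\infty$.*

1. *For a constant observed image, $a_c<\infty$. There are $\delta,C>0$ such that, for all large $N$ and all $0<\epsilon\le1$,*
$$\mathbf ET^C_\epsilon\le\frac N{\lambda+\delta}\{\ln(1/\epsilon)+2\ln N+C\}.$$
2. *For every observed image, the same bound holds with $1-\alpha$ in place of $\lambda$. In this case $\delta$, $C$ and the threshold for $N$ depend only on $\gamma\sigma$.*

Put $f(l,x)=h(\tau_lx)$. By Lemma 2.3,
$$M^{j,x}_t=\frac{e^{\lambda t}}{f(j,x)}\sum_lJ^x_t(l,j)f(l,X^x(t))$$
is a martingale with mean one. We show that almost all of this mean comes from one rare event, the same for every initial image.

**Lemma 4.2.** *Let $d=2$ and $\delta_0>0$. There are arbitrarily large perfect squares $\ell$, and events $G$ depending on the update times of finitely many pixels in $[0,\ell]$, such that*
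$$\Pr(G)\le\delta_0,\qquad\mathbf E[M_\ell^{j,x};G^c]\le\delta_0\quad\text{for all }x\in\Omega,\ |j|\le2\sqrt\ell .$$

*Proof of Lemma 4.2:* We construct a quadratic statistic of the update times, compute its mean under the density $M$, and then control its fluctuations.

*The statistic.* Let $V_t$ be the finitely supported distribution on $\mathbf Z^2$ with Fourier transform
$$\widehat V_t(k)=\{\cos(k_1/2)\cos(k_2/2)\}^{2\lceil t\rceil}.$$
Then $\sum_uV_t(u)^2\le C/(1+t)$. Let $B_v(t)$ be the number of updates at $v$ by time $t$, minus $t$. For an integer $R\ge2$ put
$$Y_u=\sum_v\iint_{0<s<t<R}V_{t-s}(u-v)\,dB_v(s)\,dB_u(t).$$
The $Y_u$ are centred, orthogonal and finitely dependent, and $\mathbf EY_u^2\le CR\ln R$. We claim that for some $c_1>0$ and all large $R$,
$$\sum_u\mathbf E[M_R^{j,x}Y_u]\ge2c_1R\ln R\qquad\text{for all }j,x.\tag{4.1}$$

*The effect of an extra update.* For a function $g$ of a pixel and an image, let
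$$\mathcal U_tg(j,x)=\mathbf E\sum_lJ^x_t(l,j)g(l,X^x(t)).$$
Let $g+\mathcal L_vg$ be the same expression with the evolution over $[0,t]$ replaced by one update at $v$. For $F$ on $\Omega$ write $F^k(l,x)=e^{ik\cdot l}F(\tau_lx)$. Then $\mathcal U_tF^k=(\mathcal T^{ik}_tF)^k$, and
$$|\mathcal L_vF^k(l,x)|\le Ce^{-b\eta|v-l|}\|F\|_{(b)}.\tag{4.2}$$
Differentiating $\mathcal U_tf=e^{-\lambda t}f$ at zero gives the identity
$$\sum_v\mathcal L_vf=-\lambda f.\tag{4.3}$$

By the Mecke formula (Last and Penrose 2017, Chapter 4), the expectation of a Poisson functional times a compensated double integral is the integral of the kernel against the expected second difference of the functional. The differences are taken by adding points. Hence
$$\mathbf E[M^{j,x}_RY_u]=\frac1{f(j,x)}\sum_v\iint_{0<s<t<R}V_{t-s}(u-v)\,e^{\lambda t}\,\mathcal U_s\mathcal L_v\mathcal U_{t-s}\mathcal L_uf(j,x)\,ds\,dt.\tag{4.4}$$
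For fixed $R$ this is exponentially small in $|u-j|$, uniformly in $x$, by (4.2) and locality.

We sum (4.4) over $u$ and express $V$ by its Fourier transform. Put $g_u(x)=\mathcal L_uf(0,x)$. Since $\|g_u\|_\infty\le Ce^{-\eta|u|}$ and $[g_u]_1\le C$, interpolation gives $\|g_u\|_{(1/2)}\le Ce^{-\eta|u|/2}$. So by (4.3),
$$\sum_ue^{ik\cdot u}\mathcal L_uf=F^k,\qquad F=\sum_ue^{ik\cdot u}g_u=-\lambda h+O(|k|),$$
with the error measured in $\|\cdot\|_{(1/2)}$.

Put $\chi_t(k)=e^{t\psi(ik)}$ for $|k|\le\xi_0$, and $\chi_t(k)=0$ otherwise. Both parts of Lemma 2.3, with $h=h_{ik}+O(|k|)$, give
$$H:=e^{\lambda(t-s)}\mathcal T^{ik}_{t-s}F=-\lambda\chi_{t-s}(k)h+O(|k|)$$
in the same norm, uniformly in $t-s$. Using (4.2) and (4.3) once more,
$$\sum_ve^{-ik\cdot v}\mathcal L_vH^k=\lambda^2\chi_{t-s}(k)f+O(|k|)$$
in the supremum norm. The operator $e^{\lambda s}\mathcal U_s$ is positive and fixes $f$. The left side of (4.1) therefore equals
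$$\iint_{0<s<t<R}\int_{[-\pi,\pi]^2}\widehat V_{t-s}(k)\{\lambda^2\chi_{t-s}(k)+O(|k|)\}\frac{dk}{(2\pi)^2}\,ds\,dt .$$
For $|k|\le\xi_0$ we have $\chi_t(k)\ge e^{-Ct|k|^2}$. So the inner integral is at least $c(1+t-s)^{-1}-C(1+t-s)^{-3/2}$, and (4.1) follows.

*The event.* Fix $A>2$, and let $\ell$ be a large perfect square divisible by $R$. Put $Q_1=\sum_{|u|\le2A\sqrt\ell}Y_u$, and let $Q_n$ be the same statistic for the time interval $[(n-1)R,nR]$. Define
$$Q=\sum_{n\le\ell/R}Q_n,\qquad G=\{Q\ge\tfrac12c_1\ell\ln R\}.$$
Since $\mathbf EQ^2\le CA^2\ell^2\ln R$, we have $\Pr(G)\le CA^2/\ln R$. Here and below $C$ does not depend on $A$, $R$ or $\ell$.

*The tilted measure.* Let $S_0=j$, and define a measure $\widehat\Pr$ one interval at a time. Given the past, weight the updates of the $n$th interval and the choice $S_n=l$ by
$$e^{\lambda R}J(l,S_{n-1})\,\frac{f(l,X(nR))}{f(S_{n-1},X((n-1)R))},$$
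where $J$ is the Jacobian over that interval. By the chain rule, the updates in $[0,\ell]$ have density $M^{j,x}_\ell$ under $\widehat\Pr$.

For small real $\xi$, the process $e^{\xi\cdot S_n-nR\psi(\xi)}(h_\xi/h)(\tau_{S_n}X(nR))$ is a positive martingale under $\widehat\Pr$. Taking $\xi$ of length $\ell^{-1/2}$ along each half-axis, Doob's inequality gives
$$\widehat\Pr\big(\max_{n\le \ell/R}|S_n|>A\sqrt\ell\big)\le Ce^{-A}.$$
When $|S_{n-1}|\le A\sqrt\ell$ and $\ell$ is large, the conditional mean of $Q_n$ is at least $c_1R\ln R$. This follows from (4.1) and the decay of (4.4).

Next we bound the conditional variances. For fixed $R$, the density $M_R^{j,x}$ is approximated in $L^2$, uniformly in $j$ and $x$, by its conditional expectation given the updates in a large fixed box about $j$. After boundedly many terms are removed, $Q_1$ is independent of those updates. Also $\mathbf EQ_1^4=O(\ell^2)$ by finite dependence. It follows that, as $\ell\to\infty$,
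$$\mathbf E[M^{j,x}_RQ_1^2]=\mathbf EQ_1^2+o(\ell)$$
uniformly in $j$ and $x$.

Thus $Q$ minus the sum of the conditional means has second moment at most $CA^2\ell^2\ln R$ under $\widehat\Pr$. Chebyshev's inequality gives
$$\mathbf E[M_\ell^{j,x};G^c]=\widehat\Pr(G^c)\le Ce^{-A}+CA^2/\ln R .$$
Choose $A$, then $R$, and then $\ell$. □

*Proof of Theorem 4.1:* We obtain a contraction in a new metric. Partition the pixels into rectangular cells with sides between $\sqrt\ell$ and $2\sqrt\ell$, and put
$$\Phi(x-x')=\sum_{\text{cells }\Lambda}\Big(\sum_{j\in\Lambda}|x_j-x_j'|\Big)^{1/2}.$$
For $x\ge x'$ we have $X^x(\ell)-X^{x'}(\ell)=\tilde J(x-x')$, where $\tilde J$ is the average of the Jacobians along the segment from $x'$ to $x$. For a probability vector $\nu$ on a cell $\Lambda$, put
$$W_{\Lambda'}=e^{\lambda\ell}\sum_{l\in\Lambda'}(\tilde J\nu)_l .$$

First work on $\mathbf Z^2$. Lemma 2.3(a) with $|\xi|=\ell^{-1/2}$ gives
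$$\mathbf EW_{\Lambda'}\le Ce^{-\operatorname{dist}(\Lambda,\Lambda')/\sqrt\ell}.$$
Translate the event $G$ of Lemma 4.2 to $\Lambda$. Then
$$\mathbf EW_{\Lambda'}^{1/2}\le\{\Pr(G)\,\mathbf EW_{\Lambda'}\}^{1/2}+\mathbf E[W_{\Lambda'};G^c]^{1/2}\le C\delta_0^{1/2}.$$
The constants do not depend on $\ell$. Use the first estimate for distant cells and the second for the others. For small $\delta_0$ we obtain $\sum_{\Lambda'}\mathbf EW_{\Lambda'}^{1/2}\le\frac14$. With $\ell$ now fixed, locality gives the bound $\frac12$ on all large tori.

Split $x-x'$ into its parts on the cells. Subadditivity of the square root yields
$$\mathbf E\,\Phi\big(X^x(\ell)-X^{x'}(\ell)\big)\le\tfrac12e^{-\lambda\ell/2}\,\Phi(x-x').$$
Hence, with $\delta=2\ln2/\ell$,
$$\mathbf E\,\Phi(D(n\ell))\le Ne^{-(\lambda+\delta)n\ell/2}.$$

Since $\|D\|_1^{1/2}\le\Phi(D)$, Markov's inequality and summation over $n$ give the bound on $\mathbf ET_\epsilon^C=N\mathbf Et_\epsilon$. Since $\sum_jD_j^{1/2}\le4\ell\,\Phi(D)$, letting $N\to\infty$ gives $\kappa(\frac12)\ge(\lambda+\delta)/2$. So $a_c<\infty$ by Theorem 3.1.

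For part 2, recall that $D\le D^*$ for every observed image. The process $D^*$ is the difference of the extreme chains for the update rule $q(z,\omega)=\alpha z$. For that rule Lemma 2.3(a) holds directly, with
$$h_\xi=1,\qquad\lambda=1-\alpha,\qquad\psi(\xi)=\psi^*(\xi):=\frac\alpha d\sum_{n=1}^d(\cosh\xi_n-1).$$
Part (b) of that lemma follows from (2.6) as before. Lemma 4.2 and the argument above therefore apply to $D^*$, with constants depending only on $\alpha$. □

## 5. Results in Three or More Dimensions

The logarithm in (4.1) comes from the recurrence of planar random walk. In higher dimensions the transition can disappear. Let $\phi(k)=d^{-1}\sum_n\cos k_n$, let $dk$ now denote normalized Lebesgue measure on $[-\pi,\pi]^d$, and put $G_d=\int(1-\phi)^{-1}dk$. This is finite for $d\ge3$.

**Theorem 5.1.**

1. *In every dimension, $a_c<\infty$ if $\alpha<1/(8d)$. For each $a$, the limit of $T^C_\epsilon/T^W_\epsilon$ in Theorem 3.1 tends to $1/(1+a)$ as $\gamma\sigma\to0$.*
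2. *Let $d\ge3$ and $0<y<1$, and fix $\gamma\sigma$ with $2d\gamma^2\sigma^2>\sqrt{G_d}$. Then $a_c=\infty$ for all sufficiently small $\sigma$.*

For example, $G_3\approx1.516$, so in three dimensions part 2 covers $\gamma\sigma\ge0.46$. The proof requires a version of Lemma 2.3 that is uniform in $\sigma$.

**Lemma 5.2.** *Fix $\alpha$ and $y\in(0,1)$, and let $\sigma\to0$. In Lemma 2.3(a), $\eta$ and $\xi_0$ can be chosen independently of $\sigma$, so that $\|h_\xi-1\|_{(1)}\to0$ and $\psi(\xi)\to\psi^*(\xi)$ uniformly in $|\xi|\le\xi_0$.*

*Proof of Lemma 5.2:* Define $\mathcal S^\xi_t$ like $\mathcal T_t^\xi$, with the same chain $X^x$ but with $J^*$ in place of $J^x$. Then $\mathcal S^\xi_t1=e^{(\psi^*(\xi)-1+\alpha)t}$.

For $\mathcal S$, the first term of (2.5) vanishes and the bound on the second involves only $J^*$. So there are $t_0$ and $\eta$, depending only on $\alpha$ and $d$, for which the Markov operator $e^{(1-\alpha)t_0}\mathcal S^0_{t_0}$ halves Lipschitz constants. Its $n$th power is within $C2^{-n}$ of a projection of rank one. Its resolvent on the circle of radius $\frac14$ about $1$ is thus bounded uniformly in $\sigma$.

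In operator norm, $\mathcal S^\xi_{t_0}-\mathcal S^0_{t_0}=O(|\xi|)$. Changing the factors of each path one at a time, as after (2.5), gives $\mathcal T^\xi_{t_0}-\mathcal S^\xi_{t_0}=O(e_\sigma)$. By Lemma 2.1(c), the spectral projections of these two operators associated with the circle differ by $o(1)$, uniformly for $\xi$ in a fixed neighbourhood of zero. So do the eigenvalues. Take $h_\xi$ to be the projection of $1$. □

*Proof of Theorem 5.1:* By (2.3), $\kappa(p)\ge1-(2d)^{1-p}\alpha^p$. If $\alpha<1/(8d)$, then $\kappa(\frac12)>\frac12>\lambda/2$. As $\alpha\to0$, we have $\kappa(p)\to1$ for each $p$, while $\kappa\le1$. So $\Theta(a)\to1$ and $\lambda\to1$, which proves part 1.

In part 2, constants are independent of $\sigma$, and $o(1)$ refers to $\sigma\to0$. Fix $x$, put $\zeta(t)=e^{\lambda t}J^x_t(\cdot,0)$, and let $K$ denote averaging over neighbours. For $T<\infty$ set
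$$\Gamma=\int_0^T\mathbf E\|\zeta-\alpha K\zeta\|_2^2\,dt=\int_0^T\!\!\int(1-\alpha\phi)^2\,\mathbf E|\hat\zeta(k)|^2\,dk\,dt .$$
This is finite by locality, and $\int_0^T\mathbf E\|\zeta\|_2^2\,dt\le(1-\alpha)^{-2}\Gamma$. We bound $\Gamma$ uniformly in $T$ by separating low and high frequencies. Fix $k_0\le\xi_0/2$.

For $|k|\le k_0$ put
$$M_k(t)=\sum_l\zeta_l(t)e^{ik\cdot l}h_{ik}(\tau_lX^x(t)).$$
Then $e^{-t\psi(ik)}M_k$ is a martingale. An update at $u$ changes $M_k$ by at most $C\sum_l\zeta_le^{-\eta|l-u|}$. By Young's inequality, the sum over $u$ of the squared changes is at most $C\|\zeta\|_2^2$. Lemma 5.2, evenness and Cauchy's estimates give $\psi(ik)\le-c|k|^2$. Therefore
$$\mathbf E|M_k(T)|^2+c|k|^2\int_0^T\mathbf E|M_k|^2\,dt\le C(1+\Gamma).\tag{5.1}$$

Expand $h_{ik}-1$ in powers of $k$. Its coefficients of degree $n$ have supremum norm $o(1)\xi_0^{-n}$, uniformly in $n$. Applying Parseval's identity to each term gives
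$$\int_{|k|\le k_0}|M_k-\hat\zeta(k)|^2\,dk=o(1)\|\zeta\|_2^2 .$$
So the frequencies $|k|\le k_0$ contribute at most $\{Ck_0^{d-2}+o(1)\}(1+\Gamma)$ to $\Gamma$.

For $|k|>k_0$ we use $\hat\zeta$ itself. An update at $u$ changes only $\zeta_u$, by $w(K\zeta)_u-\zeta_u$. By Lemma 2.1(c), the drift of $\zeta$ is $-\alpha(\zeta-K\zeta)+\zeta'$, where $\|\zeta'\|_2=o(1)\|\zeta\|_2$. For every $k$, the expected squared jumps of $\hat\zeta(k)$ accumulate at rate $\|\zeta-\alpha K\zeta\|_2^2+o(1)\|\zeta\|_2^2$. Hence
$$2\alpha(1-\phi)\int_0^T\mathbf E|\hat\zeta|^2dt\le1+\{1+o(1)\}\Gamma+2\int_0^T\mathbf E|\hat\zeta||\hat\zeta'|\,dt .$$
Multiply by $(1-\alpha\phi)^2/\{2\alpha(1-\phi)\}$ and integrate over $|k|>k_0$. Adding the low frequencies, we obtain
$$\Gamma\le\{B+Ck_0^{d-2}+o(1)k_0^{-2}\}(1+\Gamma),$$
where
$$B=\int\frac{(1-\alpha\phi)^2}{2\alpha(1-\phi)}\,dk=\frac{(1-\alpha)^2G_d}{2\alpha}+1-\frac\alpha2 .$$

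Since $\alpha/(1-\alpha)=2d\gamma^2\sigma^2$, the hypothesis says exactly that $B<1$. Choose $k_0$ small and then $\sigma$ small. Then $\Gamma$ is bounded in $T$, and by (5.1) so is $\mathbf EM_0(T)^2$.

Thus $e^{\lambda t}Z_t^x$ has bounded second moment, while its mean is bounded below. Hölder's inequality gives $m_t(p)\ge\mathbf E(Z^x_t)^p\ge ce^{-p\lambda t}$. Hence $\kappa(p)=p\lambda$ for all $p\le1$, and $a_c=\infty$. □

## 6. Application to Perfect Simulation

In coupling from the past (Propp and Wilson 1996), with the approximate stopping rule of Møller (1999), the extreme chains are started earlier and earlier until they are close at time zero. Let $T^B_\epsilon$ be the smallest number of past iterations that brings them within $\epsilon$ in $\|\cdot\|_1$.

The distance at time zero decreases as the starting time $-t$ recedes, and it has the distribution of $\|D(t)\|_1$. Our upper and lower bounds were all derived from this distribution at fixed times. So (2.1) and Theorems 3.1, 4.1 and 5.1 also hold for $T^B_\epsilon$.

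We can now say when Gibbs's estimate of the running time is the best one expressible in her parameters.

**Corollary 6.1.** *Fix $d$, $\gamma\sigma$ and $a\ge0$, and let $\epsilon=N^{-a}$. Let $\Theta^*(a)$ be the supremum, over $\sigma$ and over all sequences of observed images, of $\limsup_N\mathbf ET^B_\epsilon/(N\ln N)$. In the bound*
$$\Theta^*(a)\le(1+a)(1+2d\gamma^2\sigma^2)$$
*given by (2.1):*

1. *equality holds if $a<2d\gamma^2\sigma^2$;*
2. *equality holds for every $a$ if $d\ge3$ and $2d\gamma^2\sigma^2>\sqrt{G_d}$;*
3. *the inequality is strict for all large $a$ if $d=2$.*

*Proof:* Take $y=\frac12$ and let $\sigma\to0$, so that $\lambda\to1-\alpha$. By (3.2) with $r=2$, we have $\liminf a_c\ge\alpha/(1-\alpha)=2d\gamma^2\sigma^2$. Theorem 3.1 now gives part 1. Part 2 follows in the same way from Theorem 5.1. For part 3, Theorem 4.1 gives $\Theta^*(a)\le(2+a)/(1-\alpha+\delta)$, which is less than $(1+a)/(1-\alpha)$ for large $a$. □

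The results also bear on the use of simulation to assess convergence. For a constant observed image and fixed $\epsilon$, a single coupled run estimates $T^W_\epsilon$ correctly to leading order, because $a_c>0$. For $a>a_c$, any fixed number of runs will all underestimate it by a constant factor, with probability tending to one.

By Theorem 5.1 this factor can be arbitrarily large under weak smoothing. Under strong smoothing, the gap $\delta$ supplied by the planar proof may be very small. We have not located the boundary between the two regimes in three or more dimensions.
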